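\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A dichotomy for online learning of min-max discrete problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an online min-max problem, a learner repeatedly picks a solution from a fixed family $\X$ of subsets of an $n$-element set, and pays the largest weight in that solution. We determine which families can be learned with vanishing regret in quasi-polynomial time. The answer is given by one combinatorial parameter, the \emph{sampling Helly number} $h(\X)$, and needs no structural assumption on $\X$.

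In the first part, we give a reduction that applies to every family. Once $h(\X)$ exceeds a fixed power of $\log n$, any vanishing regret algorithm for $\X$ can be used, with polynomial advice, to solve maximum independent set on all graphs with $h(\X)^{\Omega(1)}$ vertices. In the second part, we give a single algorithm that minimizes the total cost over $M$ instances with $0/1$ weights, using $2^{O(h(\X)^2\log^4M)}$ calls to a solver for one instance. The exponent $2$ is optimal under the randomized Exponential Time Hypothesis.

Assuming that independent set needs circuits of size $2^{s^{\Omega(1)}}$ on $s$ vertices, it follows that a polynomially solvable min-max problem has a quasi-polynomial time vanishing regret algorithm if and only if its sampling Helly number is polylogarithmic. For spanning trees or perfect matchings in an arbitrary class of graphs, this happens only when the number of solutions is itself quasi-polynomial.
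\end{abstract}
\newpage

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

An online learner makes a sequence of decisions, each before its cost is known, and tries to do nearly as well as the best fixed decision. The Hedge algorithm~\cite{FS97} achieves this for any finite set of decisions by keeping one weight for each of them. When the decisions are paths, trees or cuts, there are too many for this to be efficient. A basic task is therefore to understand which combinatorial structures allow something faster.

For linear costs the answer is known: efficient learning is possible whenever a single instance can be solved efficiently~\cite{KV05}. For general costs, an optimization oracle is not enough~\cite{HK16}. Bampis, Christou, Escoffier and Nguyen~\cite{BCET19} examined the min-max, or bottleneck, objective, for which a single instance is usually easy. They proved that vanishing regret is out of reach whenever it is $NP$-hard to find a solution of minimum cardinality. With separate gadgets, they showed that minimizing the sum of several min-max costs is $NP$-hard for paths and for perfect matchings, although the cardinality versions of these problems are easy. They also identified $2$ as the best approximation ratio for vertex cover, under the Unique Games Conjecture.

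One might guess that min-max learning is hard as soon as there are many minimal solutions. This is false. A graph can have exponentially many minimal cuts, yet the sum of several $0/1$ min-max costs can be minimized over its cuts in quasi-polynomial time~\cite{GKP17}. The same is true for its cycles~\cite{FGKLS23}. Hardness is not even monotone: we will see a hard family on $n$ elements that becomes easy when $n/2$ solutions are added to it. This leads to three questions.
\begin{itemize}
\item $(Q1)$: Which property of the set of solutions makes vanishing regret computationally hard?
\item $(Q2)$: Is there one algorithm that handles all the tractable min-max problems?
\item $(Q3)$: For the usual hard problems, what determines the best approximation ratio?
\end{itemize}

\subsection{The online min-max framework}

A \emph{decision set} is a nonempty family $\X$ of subsets of a ground set $\U$ with $n\ge2$ elements. Its members are called \emph{solutions}. In each round $t=1,\dots,T$ the learner picks $x^t\in\X$, then sees weights $w^t\in[0,1]^{\U}$ and pays $f^t(x^t)$, where $f^t(x)=\max_{e\in x}w^t(e)$ and $f^t(\emptyset)=0$. The learner may be randomized and knows $T$. The adversary is oblivious. The \emph{$\alpha$-regret} is
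$$
\E\Big[\sum_{t=1}^Tf^t(x^t)\Big]-\alpha\min_{x\in\X}\sum_{t=1}^Tf^t(x),
$$
and the \emph{regret} is the $1$-regret. We write $\log$ for the logarithm in base $2$, and $[m]=\{1,\dots,m\}$.

A set $A\subseteq\U$ is \emph{blocking} if it meets every solution. The \emph{static oracle} receives $A$, and either returns a solution disjoint from $A$ or reports that $A$ is blocking. This amounts to solving one min-max instance with $0/1$ weights. In the \emph{multi-instance} problem we are given a list $S_1,\dots,S_M\subseteq\U$, possibly with repetitions, and we seek a solution that meets as few of these sets as possible. Sums of min-max costs with integer weights written in unary reduce to this form, by listing the level sets of the weights.

A \emph{min-max problem} $\PP$ is any collection of decision sets, with encodings of length polynomial in $n$, whose static oracle runs in polynomial time. For example, $\PP$ may consist of the sets of spanning trees of the graphs in an arbitrary class.

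\begin{definition}
A \emph{quasi-polynomial time vanishing regret algorithm} for $\PP$ runs in time $2^{\log^{O(1)}(2nT)}$ and has regret at most $2^{\log^{O(1)}(2n)}\,T^c$, for a constant $c<1$. A \emph{polynomial time vanishing $\alpha$-regret algorithm} runs in time $(nT)^{O(1)}$ and has $\alpha$-regret at most $n^{O(1)}T^c$.
\end{definition}

The following parameter is the subject of the paper.

\begin{definition}
A distribution $\nu$ on the subsets of $\U$ is \emph{hitting} if $\Prb_{S\sim\nu}[S\cap x\ne\emptyset]\ge1/2$ for every $x\in\X$. The \emph{sampling Helly number} $h(\X)$ is the least integer $r\ge1$ such that, for every hitting distribution, the union of $r$ independent samples is blocking with probability at least $1/2$.
\end{definition}

Suppose that no fixed solution is good on average for some random instance. Then $h(\X)$ bounds the number of samples that must be superimposed before the static oracle notices it. A union bound gives
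\begin{equation}\label{eq:trivial}
h(\X)\le\lceil\log|\X|\rceil+1\le n+1 .
\end{equation}
The true value can be much smaller. For the cuts of a graph it is $O(\log n)$.

Our dichotomy uses a weak non-uniform form of the Exponential Time Hypothesis (ETH).

\begin{hypothesis}\label{hyp}
There is $\gamma>0$ such that, for all sufficiently large $s$, no Boolean circuit of size $2^{s^\gamma}$ computes the independence number of graphs on $s$ vertices.
\end{hypothesis}

\subsection{Our contribution}

Our main result is Theorem~\ref{th:dichotomy}. Under Hypothesis~\ref{hyp}, \emph{a min-max problem has a quasi-polynomial time vanishing regret algorithm if and only if its sampling Helly number is polylogarithmic}. The same condition characterizes the multi-instance problems that are solvable in quasi-polynomial time.

In Section~\ref{sec:reduction} we answer $(Q1)$. We show that a learner for any fixed $\X$ with $h(\X)$ above a fixed power of $\log n$ solves maximum independent set on about $h(\X)^{1/81}$ vertices. Since $\X$ is given to us, we cannot build gadgets into it. We instead create an approximate symmetry by random sampling, and encode the graph in a perturbation of a symmetric objective.

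In Section~\ref{sec:ratio} we add a more elementary result on $(Q3)$. For problems closed under disjoint sums, which include all the bottleneck problems of~\cite{BCET19}, the best ratio is the largest size of a minimal blocking set.

In Section~\ref{sec:FTL} we answer $(Q2)$. We prove an unconditional counting theorem, which implies that the optimal solutions of a multi-instance problem realize at most $2^{O(h(\X)^2\log^3M)}$ different cost vectors. We use it to analyze a short recursive algorithm that finds an optimal solution with $2^{O(h(\X)^2\log^4M)}$ expected calls to the static oracle. The algorithm knows nothing else about $\X$, not even $h(\X)$. Together with Follow the Perturbed Leader, it gives regret $O(n\sqrt T)$.

The tractable side of the dichotomy cannot be improved to polynomial time under the randomized ETH, as the example of cuts shows. We do not classify the polynomial time cases.

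\subsection{Further related works}

The multi-instance problem asks to minimize a coverage function over $\X$. It has been studied for particular structures under the names of minimum label, minimum color and hedge problems. Ghaffari, Karger and Panigrahi~\cite{GKP17} gave a quasi-polynomial algorithm for global cuts, and Jaffke et al.~\cite{JLMPS23} proved a nearly matching lower bound under ETH. Fomin et al.~\cite{FGKLS23} gave a quasi-polynomial algorithm for cycles, which works for all monotone submodular costs with polynomially bounded integer values. They describe this as an anomaly, since paths, trees and matchings with submodular costs are hard~\cite{GKTW09}. Random contraction has recently been developed for polymatroids by Chandrasekaran, Chekuri and Zhu~\cite{CCZ26}. These algorithms use the structure of a graph or of a rank function, and for cuts and cycles their exponents are better than ours. Our algorithm applies to every set system, and comes with a converse. We know of no earlier necessary and sufficient condition.

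On the learning side, Dud\'ik et al.~\cite{DHLSSV17} extended Follow the Perturbed Leader~\cite{KV05} to nonlinear costs, given a multi-instance oracle. Lemma~\ref{lem:ftpl} below is an instance of their method. Jegelka and Bilmes~\cite{JB11} obtained approximate regret bounds for submodular costs over several structures. Fan et al.~\cite{FMJRF25} proved that, for linear costs, the regret of Hedge is nearly optimal on every decision set. Our results also hold for every decision set, but concern running time.

The link between bottleneck problems and blocking sets goes back to Edmonds and Fulkerson~\cite{EF70}. The definition of $h(\X)$ is in the spirit of the fractional Helly theorem~\cite{KL79}. A different Helly number governs mistake bounds in proper online learning~\cite{HLM21}. Our counting proof borrows the entropy increment idea of correlation rounding~\cite{BRS11,RT12}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
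\section{Hardness of online learning for arbitrary decision sets}\label{sec:hardness}

\subsection{Reduction from independent set}\label{sec:reduction}

We begin with the main result of the section. The constants have not been optimized.

\begin{theorem}\label{th:hard}
Let $\X$ be a decision set on $n$ elements, and let $s$ be an integer with $s\ge(2\log n)^{350}$ and $s^{81}<h(\X)$. There is an advice string of length $n^{O(1)}$, depending only on $\X$ and $s$, with the following property. Let $\OO$ be a learner for $\X$, and let $T$ be a horizon at which its regret is at most $T/\sqrt n$ on every sequence of $0/1$ weights. Given the advice and any graph $G$ on $s$ vertices, Algorithm~\ref{alg:reduction} returns a maximum independent set of $G$ with probability at least $9/10$. It runs $\OO$ for $T$ rounds and spends additional time $n^{O(1)}$ per round.
\end{theorem}

Here is the idea. When $h(\X)$ is large, a solution can fit a small random sample much better than a large one. We split a large sample into blocks, and reward a solution for each block that it fits well. A nearly optimal solution must then fit many blocks well and many others badly. By concentration, the optimal reward hardly changes when the blocks are permuted. So the solution must \emph{arrange} its good and bad blocks almost optimally. We choose the reward so that the best arrangement describes a maximum independent set.

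Since $s^{81}<h(\X)$, there is a hitting distribution $\nu$ for which the union of $s^{81}$ samples is blocking with probability less than $1/2$. Fix such a $\nu$. For independent $S_1,\dots,S_m\sim\nu$, put
$$
\epsilon(m)=\E\Big[\min_{x\in\X}\frac1m\big|\{i\in[m]:S_i\cap x\ne\emptyset\}\big|\Big].
$$
This function rises from at most $1/s$ to at least $1/4$. A pigeonhole argument, given in Appendix~\ref{app:scale}, finds a scale at which it rises quickly.

\begin{lemma}\label{lem:scale}
There are an integer $z\ge s$ with $z^{80}\le6n$ and a number $\delta\in[1/z,1/32]$ such that $\epsilon(z^{80})\le\delta$ and $\epsilon(z^{81})\ge32\delta$.
\end{lemma}

We also use McDiarmid's inequality~\cite{McD89}. If a function of $m$ independent variables changes by at most $c$ when one variable changes, then it exceeds its mean by more than $\tau$ with probability at most $\exp(-2\tau^2/(mc^2))$. The same bound holds for deviations below the mean.

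\begin{proof}[Proof of Theorem~\ref{th:hard}]
Take $z$ and $\delta$ from Lemma~\ref{lem:scale}, note that $z\ge2^{350}$, and set
$$
D=z^6,\qquad b=z^{75},\qquad\Lambda=z^{17},\qquad\tau=z^{-7},\qquad a=\lceil(\ln z)/\delta\rceil\le z^2 .
$$

\medskip\noindent\textbf{The rewards.}
Draw $Db=z^{81}$ independent sets from $\nu$ and split them into $D$ \emph{blocks} of $b$ sets. Let $\ell_i(x)$ be the fraction of the sets in block $i$ that meet $x$, and let
$$
\phi_i(x)=(1-\ell_i(x))^a .
$$
This is the probability that $x$ avoids $a$ sets drawn uniformly, with replacement, from block $i$. For every simple graph $F$ whose vertex set is an $s$-element subset of $[D]$, define
\begin{equation}\label{eq:reward}
R_F(x)=\sum_{i\in V(F)}\phi_i(x)+\Lambda\sum_{\substack{(i,j)\in[D]^2\\ \{i,j\}\notin E(F)}}\phi_i(x)\phi_j(x),
\qquad R_F^*=\max_{x\in\X}R_F(x).
\end{equation}
The second sum includes the pairs with $i=j$. All coefficients in~\eqref{eq:reward} are nonnegative. We can also write
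\begin{equation}\label{eq:split}
R_F(x)=\Lambda\Big(\sum_{i=1}^D\phi_i(x)\Big)^2+P_F(x),\qquad
P_F(x)=\sum_{i\in V(F)}\phi_i(x)-2\Lambda\sum_{\{i,j\}\in E(F)}\phi_i(x)\phi_j(x),
\end{equation}
where the square does not depend on $F$.

\medskip\noindent\textbf{The advice.}
We claim that the blocks have the following properties with positive probability.
\begin{enumerate}
\item[(i)] For some solution $x^\circ$, the average of $\ell_i(x^\circ)$ over the last $z^5$ blocks is at most $2\delta$.
\item[(ii)] For every solution $x$, the average of $\ell_i(x)$ over all the blocks is at least $31\delta$.
\item[(iii)] $|R_F^*-R_{F'}^*|\le2\tau$ whenever $F$ and $F'$ are isomorphic.
\end{enumerate}
The last $z^5$ blocks contain $z^{80}$ sets. By Lemma~\ref{lem:scale} and McDiarmid's inequality, each of (i) and (ii) fails with probability at most $\exp(-2\delta^2z^{80})\le\exp(-2z^{78})$.

For (iii), replacing one sampled set affects only one $\phi_i(x)$, by at most $a/b$. It therefore changes $R_F^*$ by at most $(1+2\Lambda D)a/b\le3z^{-50}$. Hence
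$$
\Prb\big[|R_F^*-\E R_F^*|>\tau\big]\le2\exp\Big(-\frac{2z^{-14}}{9z^{81}z^{-100}}\Big)=2\exp(-2z^5/9).
$$
There are at most $D^s2^{s^2}\le\exp(z^3)$ graphs $F$. The blocks are independent and identically distributed, so $\E R_F^*$ depends only on the isomorphism type of $F$. A union bound proves the claim. The advice consists of $z$, $a$ and one choice of blocks satisfying (i)--(iii).

\begin{algorithm}[ht]
\caption{Maximum independent set from a learner $\OO$ for $\X$}\label{alg:reduction}
Identify the vertex set of $G$ with $[s]\subseteq[D]$.\\
\For{$t=1,\dots,T$}{
Get $x^t$ from $\OO$ and compute $I(x^t)$, where $I(x)=\{i\in[s]:\phi_i(x)\ge z^{-8}\}$.\\
Pick a monomial of $R_G$ in~\eqref{eq:reward} with probability proportional to its coefficient.\\
For each factor $\phi_i$ of this monomial, counted with multiplicity, draw $a$ independent uniform sets from block $i$.\\
Give weight $1$ to the union of the drawn sets and weight $0$ to all other elements, and send these weights to $\OO$.
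}
\Return{the largest independent set among $\emptyset,I(x^1),\dots,I(x^T)$.}
\end{algorithm}

\medskip\noindent\textbf{The learner finds a nearly optimal solution.}
Let $W\le s+\Lambda D^2\le2z^{29}$ be the sum of the coefficients of $R_G$. The weights in Algorithm~\ref{alg:reduction} are independent across rounds and independent of the learner's coins. A fixed solution $x$ has expected cost $1-R_G(x)/W$ in each round. Comparing the learner with a maximizer of $R_G$ gives
$$
\frac1T\sum_{t=1}^T\E\big[R_G^*-R_G(x^t)\big]\le\frac W{\sqrt n}\le\frac{2\sqrt6\,z^{29}}{z^{40}}\le\frac\tau{10}.
$$
By Markov's inequality, with probability at least $9/10$ some $x=x^t$ satisfies
\begin{equation}\label{eq:near}
R_G(x)\ge R_G^*-\tau .
\end{equation}
Fix any such $x$ and write $\phi_i=\phi_i(x)$. It remains to show that $I(x)$ is a maximum independent set.

\medskip\noindent\textbf{There are many good and many bad blocks.}
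Call block $i$ \emph{good} if $\phi_i\ge z^{-6}$, and \emph{bad} if $\phi_i\le z^{-30}$. Since $\delta\le1/32$,
$$
(1-2\delta)^a\ge\exp\Big(-\frac{2\delta a}{1-2\delta}\Big)\ge z^{-3}.
$$
By (i) and convexity, the values $\phi_i(x^\circ)$ on the last $z^5$ blocks sum to at least $z^2$. None of these blocks is a vertex of $G$, so $R_G^*\ge\Lambda z^4$. As $P_G(x)\le s$, equations~\eqref{eq:split} and~\eqref{eq:near} give $(\sum_i\phi_i)^2\ge z^4-1$. Thus $\sum_i\phi_i\ge z+1$. The blocks that are not good contribute at most $1$ in total, and every $\phi_i$ is at most $1$. So at least $z\ge s$ blocks are good.

By (ii), at least a $\delta$ fraction of the blocks have $\ell_i(x)\ge30\delta$. For these blocks, $\phi_i\le\exp(-30\delta a)\le z^{-30}$. So at least $\delta D\ge s$ blocks are bad.

\medskip\noindent\textbf{The arrangement is optimal.}
Let $q\ge1$ be the independence number of $G$. Let $\sigma_j$ be the sum of the $j$ largest values among $\phi_1,\dots,\phi_D$. The $q$ largest values belong to good blocks, so
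\begin{equation}\label{eq:gap}
\sigma_q\ge\sigma_{q-1}+z^{-6}.
\end{equation}
Let $F$ be a copy of $G$ in which a maximum independent set is placed on these $q$ blocks, and all other vertices are placed on bad blocks. Every edge of $F$ has a bad endpoint. Therefore $P_F(x)\ge\sigma_q-\Lambda s^2z^{-30}\ge\sigma_q-\tau$. By (iii) and~\eqref{eq:near},
$$
R_F(x)\le R_F^*\le R_G^*+2\tau\le R_G(x)+3\tau .
$$
The squares in~\eqref{eq:split} cancel, and we obtain
\begin{equation}\label{eq:PG}
P_G(x)\ge P_F(x)-3\tau\ge\sigma_q-4\tau>0 .
\end{equation}
If $I(x)$ contained an edge, then $P_G(x)\le s-2\Lambda z^{-16}<0$, contradicting~\eqref{eq:PG}. If $|I(x)|\le q-1$, then~\eqref{eq:gap} gives
$$
P_G(x)\le\sigma_{q-1}+sz^{-8}\le\sigma_q-z^{-6}+\tau .
$$
This contradicts~\eqref{eq:PG} as well, because $z^{-6}>5\tau$. Hence $I(x)$ is an independent set of size $q$.
\end{proof}

\subsection{Problems closed under sums: matching bounds on the ratio}\label{sec:ratio}

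The \emph{$k$-fold sum} of $\X$ is the decision set on $k$ disjoint copies of $\U$ in which one picks a solution in each copy. A problem $\PP$ is \emph{closed under sums} if, for each fixed $\X\in\PP$, this sum belongs to $\PP$ and can be built in time polynomial in $k$. Vertex covers, dominating sets and perfect matchings have this property, by taking disjoint unions of graphs. So do $s$--$t$ paths and spanning trees, by joining graphs in series.

Let $d(\PP)$ be the supremum of the sizes of the inclusion-minimal blocking sets of the members of $\PP$. This is the ordinary Helly number of the constraints ``avoid $e$''.

\begin{theorem}\label{th:ratio}
Let $\PP$ be a min-max problem.
\begin{enumerate}
\item[(a)] If $1\le d(\PP)<\infty$, then $\PP$ has a polynomial time vanishing $d(\PP)$-regret algorithm.
\item[(b)] Suppose that $\PP$ is closed under sums and that one of its members has a minimal blocking set of size $d\ge2$. For every $\eta>0$, a polynomial time vanishing $\alpha$-regret algorithm for $\PP$ yields a randomized polynomial time $(\alpha+\eta)$-approximation for vertex cover in $d$-uniform hypergraphs.
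\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:ratio}, extends the arguments given for vertex cover in~\cite{BCET19}. Approximating vertex cover in $d$-uniform hypergraphs within a constant below $d$ is $NP$-hard for $d\ge4$~\cite{KM26}, and for all $d\ge2$ under the Unique Games Conjecture~\cite{KR08}. Assume $NP\ne RP$, and assume this conjecture too if $d(\PP)\in\{2,3\}$. Then the best ratio for a problem closed under sums is exactly $d(\PP)$. In particular, no constant ratio is possible for paths, spanning trees or perfect matchings, whose minimal blocking sets have unbounded size.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A universal oracle for Follow the Leader based methods}\label{sec:FTL}

We now show that a large sampling Helly number is the only obstacle to learning in quasi-polynomial time. The first step is the known reduction to the multi-instance problem~\cite{KV05,DHLSSV17}. Appendix~\ref{app:ftpl} proves it in the form that we need.

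\begin{lemma}\label{lem:ftpl}
Suppose that a multi-instance solver for $\X$ returns a solution that is optimal with probability at least $1/2$. Then there is a learner with regret $O(n\sqrt T)$. In each round it calls the solver $O(\log(2T))$ times on a list of at most $2nT^2$ sets, and spends additional time polynomial in $n$ and $T$.
\end{lemma}

Our task is thus to build the multi-instance solver from the static oracle. Write $h=h(\X)$, and fix a list $S_1,\dots,S_M$. We may assume $M\ge2$ by adding empty sets.

A set or a tuple of indices in $[M]$ is \emph{avoidable} if the union of the corresponding sets $S_i$ is not blocking. Let $\omega$ be the largest size of an avoidable set of indices, so that the optimal cost is $M-\omega$. If $\omega=0$, every solution is optimal. We therefore assume $\omega\ge1$.

\subsection{Counting avoidable tuples}

Let $Z_m$ be the number of avoidable tuples in $[M]^m$. One optimal solution accounts for $\omega^m$ of them. The next theorem bounds how much all the other solutions can add.

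\begin{theorem}\label{th:count}
For every $m\ge1$,
$$
\omega^m\le Z_m\le\omega^m\cdot2^{163\,h^2\log^3(4mM)} .
$$
\end{theorem}

\begin{proof}
Only the upper bound needs a proof. For a distribution $p$ on $[M]$, let
$$
\theta(p)=\min_{x\in\X}\Prb_{i\sim p}[S_i\cap x\ne\emptyset].
$$
Put $L=\log(4mM)$, and let $H$ denote entropy in bits. We first record two facts: a small $\theta(p)$ forces small entropy, and a large $\theta(p)$ makes independent samples unlikely to be avoidable.

Take a solution $x$ attaining $\theta=\theta(p)$. An index $i\sim p$ can be described by first saying whether $S_i$ meets $x$. If it does not, at most $\omega$ values of $i$ remain. Hence $H(p)\le H_2(\theta)+\log\omega+\theta\log M$, where $H_2$ is the binary entropy. By Gibbs' inequality,
$$
H_2(\theta)\le\theta\log(4m)-\log\Big(1-\frac1{4m}\Big)\le\theta\log(4m)+\frac1{2m}.
$$
This gives the first fact:
\begin{equation}\label{eq:fano}
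H(p)-\log\omega\le L\,\theta(p)+\frac1{2m}.
\end{equation}

If $\theta>0$, the union of $\lceil1/\theta\rceil\le2/\theta$ independent sets $S_i$ with $i\sim p$ meets each solution with probability at least $1-1/e$. Its law is therefore hitting. So a group of $h\lceil1/\theta\rceil$ independent indices is avoidable with probability at most $1/2$. Splitting $r$ indices into such groups gives the second fact, which is trivial when $\theta=0$:
\begin{equation}\label{eq:amplify}
p^{\otimes r}(\text{avoidable tuples})\le2^{\,1-r\theta(p)/(2h)} .
\end{equation}

\medskip\noindent\textbf{Entropy increments.}
Let $(I_1,\dots,I_m)$ be a uniformly random avoidable tuple. Its law is invariant under permutations of the coordinates. For $0\le j\le m-1$, put
$$
u_j=H(I_{j+1}\mid I_1,\dots,I_j)-\log\omega .
$$
By symmetry, and because conditioning does not increase entropy, $\log M\ge u_0\ge u_1\ge\dots\ge u_{m-1}$. By the chain rule,
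\begin{equation}\label{eq:chain}
\log(Z_m/\omega^m)=\sum_{j=0}^{m-1}u_j .
\end{equation}
For a value $\pi$ of the prefix $(I_1,\dots,I_j)$, let $p_\pi$ be the conditional law of $I_{j+1}$. Let $\theta_j$ be the expectation of $\theta(p_\pi)$ over the prefix. Averaging~\eqref{eq:fano} gives
\begin{equation}\label{eq:one}
u_j\le L\theta_j+\frac1{2m}.
\end{equation}

Now let $r\ge1$ with $j+r\le m-1$, and let $\mu_\pi$ be the conditional law of $(I_{j+1},\dots,I_{j+r})$ given $\pi$. All its marginals equal $p_\pi$, and it is supported on avoidable tuples. The relative entropy $\mathrm{KL}(\mu\,\|\,\mu')$ is always at least $-\log\mu'(\operatorname{supp}\mu)$. So~\eqref{eq:amplify} yields
$$
rH(p_\pi)-H(\mu_\pi)=\mathrm{KL}(\mu_\pi\,\|\,p_\pi^{\otimes r})\ge\frac{r\,\theta(p_\pi)}{2h}-1 .
$$
The expectation of the left side over $\pi$ is $\sum_{i=0}^{r-1}(u_j-u_{j+i})\le r(u_j-u_{j+r})$. Therefore
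\begin{equation}\label{eq:two}
u_j-u_{j+r}\ge\frac{\theta_j}{2h}-\frac1r .
\end{equation}

\medskip\noindent\textbf{Summing over scales.}
Fix $u\in[1/m,L]$, and consider the interval of indices $J_u=\{j:u<u_j\le2u\}$. Put
$$
r=\lceil8hL/u\rceil\le9hL/u,\qquad q=\lceil8hL\rceil\le9hL .
$$
For $j\in J_u$, inequality~\eqref{eq:one} gives $\theta_j\ge u/(2L)$. If also $j+r\in J_u$, then~\eqref{eq:two} gives $u_j-u_{j+r}\ge u/(8hL)$. If $J_u$ had more than $qr$ elements, we could take $q$ such steps inside it. The total decrease would be at least $u$, which is impossible within $(u,2u]$. Hence
$$
\sum_{j\in J_u}u_j\le2u\cdot qr\le162\,h^2L^2 .
$$
The values $u=2^i/m$ with $i\ge0$ and $u<\log M$ cover every index with $u_j>1/m$. There are at most $L$ such values. The other indices contribute at most $1$ to~\eqref{eq:chain}. The total is at most $162h^2L^3+1\le163h^2L^3$.
\end{proof}

\begin{corollary}\label{cor:optima}
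The number of avoidable sets of indices of size $\omega$ is $2^{O(h^2\log^3M)}$.
\end{corollary}

\begin{proof}
Take $m=2M^2$. A random $m$-tuple from a set of size $\omega$ misses an element of that set with probability at most $Me^{-m/M}\le1/2$. So each avoidable set of size $\omega$ is the exact set of entries of at least $\omega^m/2$ avoidable tuples. Now apply Theorem~\ref{th:count}.
\end{proof}

\subsection{The multi-instance problem: upper bound by recursive sampling}

Theorem~\ref{th:count} implies that two independent avoidable tuples have a reasonable chance of being avoidable together. We can therefore double the length of a uniform avoidable tuple by rejection sampling. After $O(\log M)$ doublings, the tuple is long enough to reveal an optimal solution.

\begin{algorithm}[ht]
\caption{Multi-instance min-max from the static oracle}\label{alg:sample}
\SetKwFunction{Sample}{Sample}
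\SetKwProg{Fn}{Function}{:}{}
Find the set $A$ of indices $i$ such that $S_i$ is not blocking. If $A=\emptyset$, return any solution.\\
$Y\leftarrow$ \Sample{$\lceil\log(2M^2)\rceil$}.\\
\Return{the solution given by the static oracle on $\bigcup_{i\in Y}S_i$.}\\
\Fn{\Sample{$j$}}{
\lIf{$j=0$}{\Return{a uniform element of $A$}}
\Repeat{the concatenation $Y_1Y_2$ is avoidable}{
Obtain $Y_1$ and $Y_2$ from two independent calls to \Sample{$j-1$}.
}
\Return{$Y_1Y_2$.}
}
\end{algorithm}

\begin{theorem}\label{th:algo}
For every decision set $\X$, Algorithm~\ref{alg:sample} returns an optimal solution of the multi-instance problem with probability at least $1-2^{-M}$. It makes $2^{O(h(\X)^2\log^4M)}$ calls to the static oracle in expectation, and spends time polynomial in $n$ and $M$ per call.
\end{theorem}

\begin{proof}
Both halves of an avoidable tuple are avoidable. By induction, \texttt{Sample}$(j)$ therefore returns a uniformly random avoidable tuple of length $2^j$.

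The final length $m$ satisfies $2M^2\le m<4M^2$. At most $2^M(\omega-1)^m$ tuples have fewer than $\omega$ distinct entries, while $Z_m\ge\omega^m$. So $Y$ has fewer than $\omega$ distinct entries with probability at most
$$
2^M(1-1/\omega)^m\le2^Me^{-2M}\le2^{-M}.
$$
Otherwise, the returned solution avoids $\omega$ sets of the list and is optimal.

Let $\kappa=163h^2\log^3(4mM)=O(h^2\log^3M)$. By Theorem~\ref{th:count}, an iteration of the loop at level $j$ succeeds with probability
$$
\frac{Z_{2^j}}{(Z_{2^{j-1}})^2}\ge\frac{\omega^{2^j}}{(2^\kappa\,\omega^{2^{j-1}})^2}=2^{-2\kappa}.
$$
Let $C_j$ be the expected number of oracle calls in \texttt{Sample}$(j)$. Then $C_0=0$, and Wald's identity gives $C_j\le2^{2\kappa}(2C_{j-1}+1)$. There are $O(\log M)$ levels, and the main routine makes $M+1$ further calls. The total is $2^{O(\kappa\log M)}$.
\end{proof}

With Lemma~\ref{lem:ftpl}, this gives a single learner that has regret $O(n\sqrt T)$ on every decision set, and makes $2^{O(h(\X)^2\log^4(nT))}$ expected calls to the static oracle.

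\subsection{The dichotomy and its consequences}

We can now combine the two parts of the paper.

\begin{theorem}\label{th:dichotomy}
For a min-max problem $\PP$, consider the following statements.
\begin{enumerate}
\item[(a)] There is a constant $K$ such that $h(\X)\le\log^K(2n)$ for every $\X\in\PP$.
\item[(b)] The multi-instance version of $\PP$ is solvable in randomized quasi-polynomial time.
\item[(c)] $\PP$ has a quasi-polynomial time vanishing regret algorithm.
\end{enumerate}
Then (a) implies (b), and (b) implies (c) with regret $O(n\sqrt T)$. Under Hypothesis~\ref{hyp}, all three statements are equivalent.
\end{theorem}

\begin{proof}
Assume (a). Run Algorithm~\ref{alg:sample} for four times the bound on its expected running time, and return any solution if it has not stopped. The output is optimal with probability at least $1/2$, which gives (b). Lemma~\ref{lem:ftpl} shows that (b) implies (c).

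Assume (c) and Hypothesis~\ref{hyp}. There is a horizon $T$, quasi-polynomial in $n$, at which the regret is at most $T/\sqrt n$. Take $\X\in\PP$ and let $s=\lfloor(h(\X)-1)^{1/81}\rfloor$, so that $s^{81}<h(\X)\le(s+1)^{81}$. We need a polylogarithmic bound on $s$, so we may assume $s\ge(2\log n)^{350}$.

Hardwire the encoding of $\X$ and the advice of Theorem~\ref{th:hard} into Algorithm~\ref{alg:reduction}. Simulate its random choices with fair coins, accurately enough to keep the success probability at least $1/2$. Its output is always an independent set. The best of $s^2+1$ runs is therefore a maximum independent set, except with probability less than $2^{-s^2}$. Hence one choice of the coins works for all graphs on $s$ vertices. Since $s\le n$, we obtain a circuit of size $2^{\log^{K'}(2n)}$ for the independence number, where $K'$ does not depend on $\X$. By Hypothesis~\ref{hyp}, either $s$ is bounded by a constant or $s^\gamma\le\log^{K'}(2n)$. This proves (a).
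\end{proof}

For many classical structures, the condition reduces to counting solutions.

\begin{corollary}\label{cor:uniform}
Let $\PP$ be a min-max problem. Suppose that for each $\X\in\PP$ there are lengths $c_e\in[2n]$, $e\in\U$, under which all the solutions have the same total length. Under Hypothesis~\ref{hyp}, $\PP$ has a quasi-polynomial time vanishing regret algorithm if and only if $|\X|$ is quasi-polynomially bounded on $\PP$.
\end{corollary}

\begin{proof}
Form the list with $c_e$ copies of $\{e\}$ for each $e$. It has at most $2n^2$ sets. All solutions are optimal, and distinct solutions avoid distinct sets of indices. Corollary~\ref{cor:optima} gives $\log|\X|=O(h(\X)^2\log^3n)$. Together with~\eqref{eq:trivial}, this shows that $h(\X)$ is polylogarithmic exactly when $\log|\X|$ is. Apply Theorem~\ref{th:dichotomy}.
\end{proof}

With unit lengths, the corollary covers spanning trees and perfect matchings in \emph{any} class of graphs, and bases in any class of matroids with a polynomial time independence test. It also covers $s$--$t$ paths in any class of acyclic digraphs: the length of an arc is the difference between the positions of its ends in a topological order. For these problems, no restriction on the graphs gives quasi-polynomial time unless it leaves few enough solutions for Hedge to do so.

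In general, the sampling Helly number and the number of solutions behave differently. The following examples are proved in Appendix~\ref{app:examples}.

\begin{proposition}\label{prop:examples}
Let $\X_k$ consist of the $2^k$ sets that contain exactly one element from each of $k\ge2$ disjoint pairs. Let $\X_k^+$ be obtained by adding the $k$ pairs themselves as solutions.
\begin{enumerate}
\item[(a)] The cuts of a connected graph with $n$ edges have sampling Helly number $O(\log n)$.
\item[(b)] $h(\X_k^+)=O(\log k)$.
\item[(c)] $h(\X_k)=\Theta(\sqrt k)$.
\end{enumerate}
\end{proposition}

Parts (b) and (c) show that adding $k$ solutions can turn a hard decision set into a tractable one. The examples also show that two features of our upper bound are necessary under the randomized ETH.

First, quasi-polynomial time cannot be replaced by polynomial time. Cuts are on the tractable side by (a), but their multi-instance problem contains Global Label Min-Cut, which has no polynomial time algorithm~\cite{JLMPS23}. A polynomial time vanishing regret algorithm would give a randomized one: feed it uniformly random sets from the list, and keep the best solution it plays.

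Second, the bound of Theorem~\ref{th:algo} cannot be replaced by a running time of $2^{h^{2-\eta}\log^{O(1)}M}n^{O(1)}$ for any $\eta>0$. Given a graph with $k$ edges and no isolated vertex, label the elements of the $i$-th pair by the endpoints of the $i$-th edge. For each vertex, list the set of elements carrying its label. This turns vertex cover into a multi-instance problem on $\X_k$ with $M\le2k$. By (c), it would be solved in time $2^{o(k)}$, which ETH excludes~\cite{IPZ01}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Under Hypothesis~\ref{hyp}, the sampling Helly number separates the min-max problems that can be learned in quasi-polynomial time from those that cannot, and one algorithm handles all of the former. Several questions remain. Our reduction embeds graphs with only $h^{1/81}$ vertices, and it would be interesting to reach $h^{1-o(1)}$ on every decision set. The polynomial time cases are not classified. Finally, Theorem~\ref{th:ratio} determines the best ratio only for problems closed under sums, and a characterization of $\alpha$-regret for arbitrary decision sets is open.

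%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem{BCET19} E.~Bampis, D.~Christou, B.~Escoffier and K.~T.~Nguyen. Online learning for min-max discrete problems. arXiv:1907.05944, 2019.

\bibitem{BRS11} B.~Barak, P.~Raghavendra and D.~Steurer. Rounding semidefinite programming hierarchies via global correlation. In \emph{FOCS}, 2011.

\bibitem{CCZ26} K.~Chandrasekaran, C.~Chekuri and W.~Zhu. A polymatroidal perspective on random contraction. arXiv:2609.04521, 2026.

\bibitem{DHLSSV17} M.~Dud\'ik, N.~Haghtalab, H.~Luo, R.~E.~Schapire, V.~Syrgkanis and J.~Wortman Vaughan. Oracle-efficient online learning and auction design. In \emph{FOCS}, 2017.

\bibitem{EF70} J.~Edmonds and D.~R.~Fulkerson. Bottleneck extrema. \emph{J. Combinatorial Theory}, 8:299--306, 1970.

\bibitem{FMJRF25} Z.~Fan, A.~Maiti, K.~Jamieson, L.~J.~Ratliff and G.~Farina. On the universal near optimality of Hedge in combinatorial settings. arXiv:2510.17099, 2025.

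\bibitem{FGKLS23} F.~V.~Fomin, P.~A.~Golovach, T.~Korhonen, D.~Lokshtanov and G.~Stamoulis. Shortest cycles with monotone submodular costs. In \emph{SODA}, 2023.

\bibitem{FS97} Y.~Freund and R.~E.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{J. Comput. Syst. Sci.}, 55:119--139, 1997.

\bibitem{GKP17} M.~Ghaffari, D.~R.~Karger and D.~Panigrahi. Random contractions and sampling for hypergraph and hedge connectivity. In \emph{SODA}, 2017.

\bibitem{GKTW09} G.~Goel, C.~Karande, P.~Tripathi and L.~Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. In \emph{FOCS}, 2009.

\bibitem{HLM21} S.~Hanneke, R.~Livni and S.~Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. In \emph{COLT}, 2021.

\bibitem{HK16} E.~Hazan and T.~Koren. The computational power of optimization in online learning. In \emph{STOC}, 2016.

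\bibitem{IPZ01} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63:512--530, 2001.

\bibitem{JLMPS23} L.~Jaffke, P.~T.~Lima, T.~Masa\v{r}\'ik, M.~Pilipczuk and U.~S.~Souza. A tight quasi-polynomial bound for Global Label Min-Cut. In \emph{SODA}, 2023.

\bibitem{JB11} S.~Jegelka and J.~Bilmes. Online submodular minimization for combinatorial structures. In \emph{ICML}, 2011.

\bibitem{KV05} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.}, 71:291--307, 2005.

\bibitem{KM26} Karthik C.~S. and D.~Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

\bibitem{KL79} M.~Katchalski and A.~Liu. A problem of geometry in $\mathbb{R}^n$. \emph{Proc. Amer. Math. Soc.}, 75:284--288, 1979.

\bibitem{KR08} S.~Khot and O.~Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{J. Comput. Syst. Sci.}, 74:335--349, 2008.

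\bibitem{McD89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.

\bibitem{RT12} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\newpage
\appendix

\section{Proofs omitted from Section~\ref{sec:hardness}}

\subsection{Proof of Lemma~\ref{lem:scale}}\label{app:scale}

We use three properties of $\epsilon(m)$.

First, $\epsilon$ is nondecreasing. For $m\le m'$, take an optimal solution for a sample of size $m'$, and evaluate it on a uniformly random subsample of size $m$. The expected fraction of sets that it meets is $\epsilon(m')$, and the subsample consists of $m$ independent samples from $\nu$.

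Second, $\epsilon(s^{80})\le1/s$. Let $\rho$ be the probability that the union of $s^{80}$ samples is blocking, so that $\epsilon(s^{80})\le\rho$. Splitting $s^{81}$ samples into $s$ groups gives $(1-\rho)^s>1/2$, by the choice of $\nu$. Hence $\rho\le(\ln2)/s$.

Third, $\epsilon(m)\ge1/4$ for $m\ge6n$. Indeed, $\nu$ is hitting and $|\X|\le2^n$, so Hoeffding's maximal inequality gives
$$
\epsilon(m)\ge\frac12-\sqrt{\frac{n\ln2}{2m}}\ge\frac14 .
$$

Define $z_0=s$, $z_{j+1}=\lfloor z_j^{81/80}\rfloor$ and $\delta_j=32^j/s$. As $s\ge2^{350}$, we have $z_{j+1}\ge z_j^{1.01}$. Let $J$ be the first index with $z_J^{81}\ge6n$. By~\eqref{eq:trivial}, $z_0^{81}\le n$, so $J\ge1$. From $z_{J-1}^{81}<6n$ we get $81\cdot1.01^{J-1}\log s<\log(6n)\le4\log n$, and in particular $1.01^J\le\log n$. Since $32\le1.01^{349}$,
$$
\delta_{J+1}\le\frac{32(\log n)^{349}}s<\frac14\le\epsilon(z_J^{81}).
$$
So there is a first index $j\le J$ with $\epsilon(z_j^{81})>\delta_{j+1}$. Take $z=z_j$ and $\delta=\delta_j$. Then $\epsilon(z^{81})>32\delta$, which also gives $\delta\le1/32$. Moreover $\delta\ge1/s\ge1/z$.

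If $j=0$, then $z^{80}\le n$, and $\epsilon(z^{80})\le\delta$ by the second property. If $j\ge1$, then $z^{80}\le z_{j-1}^{81}<6n$, and $\epsilon(z^{80})\le\epsilon(z_{j-1}^{81})\le\delta$ by the minimality of $j$. \qed

\subsection{Proof of Theorem~\ref{th:ratio}}\label{app:ratio}

\textbf{(a)} Write $d=d(\PP)$. List all blocking sets of size at most $d$, using $O(n^d)$ calls to the static oracle. Let $\mathcal Q$ be the polytope of vectors $p\in[0,1]^{\U}$ with $\sum_{e\in B}p_e\ge1$ for each listed set $B$. It contains the indicator vector of every solution.

Run online gradient descent~\cite{Zin03} on $\mathcal Q$ with the convex costs $g^t(p)=\max_ew^t(e)p_e$. These costs are $1$-Lipschitz and $\mathcal Q$ has diameter at most $\sqrt n$, so the iterates $p^t$ have regret $O(\sqrt{nT})$. The set $\{e:p^t_e<1/d\}$ contains no listed set. It therefore contains no minimal blocking set, and is not blocking. Play a solution $x^t$ disjoint from it. Then $f^t(x^t)\le d\,g^t(p^t)$, and the $d$-regret is $O(d\sqrt{nT})$.

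\medskip\noindent\textbf{(b)} Let $B$ be a minimal blocking set of size $d$ for $\X\in\PP$. By minimality, for every $e\in B$ there is a solution whose intersection with $B$ is exactly $\{e\}$.

Consider a $d$-uniform hypergraph with $v$ vertices, $k\ge1$ edges and minimum vertex cover size $\mathrm{OPT}$. Form the $k$-fold sum of $\X$, with one copy for each edge. In each copy, label the elements of $B$ bijectively by the vertices of that edge. Let $C(x)$ be the set of labels used by a solution $x$. Since $B$ is blocking, $C(x)$ is a vertex cover. Conversely, every vertex cover contains $C(x)$ for some $x$, by the previous paragraph.

In each round, pick a uniformly random vertex. Give weight $1$ to the elements with that label and weight $0$ to all others. The expected cost of $x$ is $|C(x)|/v$. After polynomially many rounds, the $\alpha$-regret bound gives
$$
\frac1T\sum_{t=1}^T\E|C(x^t)|\le(\alpha+\eta/2)\,\mathrm{OPT}.
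$$
By Markov's inequality, the smallest of these covers has size at most $(\alpha+\eta)\mathrm{OPT}$ with probability at least $\eta/(2\alpha+2\eta)$. Repetition amplifies this probability. \qed

\section{Proofs omitted from Section~\ref{sec:FTL}}

\subsection{Proof of Lemma~\ref{lem:ftpl}}\label{app:ftpl}

Round every weight down to a multiple of $1/T$. This changes the regret by at most $1$. After rounding, $Tf^t(x)$ is the number of sets $\{e:w^t(e)\ge j/T\}$, $j\in[T]$, that meet $x$.

Let $K=\lceil\sqrt T\rceil$. For each $e$, draw $\xi_e$ independently and uniformly from $\{0,1/T,\dots,K-1/T\}$. Put
$$
F_t(x)=\sum_{e\in x}\xi_e+\sum_{t'=1}^tf^{t'}(x).
$$
Minimizing $F_t$ is a multi-instance problem with at most $T^2+nKT\le2nT^2$ sets, where the perturbation is represented by $T\xi_e$ copies of $\{e\}$. In round $t$, call the solver $O(\log(2T))$ times on $F_{t-1}$ and play the best answer. It fails to be a minimizer with probability at most $1/T$. At a total expected cost of at most $1$, we may therefore assume that $x^t$ always minimizes $F_{t-1}$. Let $x^{T+1}$ minimize $F_T$.

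We have $F_t(x^{t+1})\ge F_{t-1}(x^t)+f^t(x^{t+1})$ for every $t$. Summing these inequalities gives
$$
\sum_{t=1}^Tf^t(x^{t+1})\le\min_{x\in\X}F_T(x)\le nK+\min_{x\in\X}\sum_{t=1}^Tf^t(x).
$$

Next we bound the probability that $x^t\ne x^{t+1}$. Fix an element $e$ that belongs to some but not all solutions, and fix the perturbations of the other elements. The number
$$
\Delta=\min_{x\not\ni e}F_{t-1}(x)-\min_{x\ni e}\big(F_{t-1}(x)-\xi_e\big)
$$
does not depend on $\xi_e$. If $\xi_e<\Delta-1$, all minimizers of $F_{t-1}$ and of $F_t$ contain $e$. If $\xi_e>\Delta+1$, none of them does. So $x^t$ and $x^{t+1}$ disagree on $e$ with probability at most $(2T+1)/(KT)\le3/K$. It follows that $\Prb[x^t\ne x^{t+1}]\le3n/K$. The regret is at most $nK+3nT/K+2=O(n\sqrt T)$. \qed

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}

\textbf{(a)} A set $A$ of edges meets every cut exactly when it connects all the vertices. Suppose that $A$ leaves $c\ge2$ components, and add a sample from a hitting distribution. Each component is joined to another one with probability at least $1/2$. So the number of components drops by at least $c/4$ in expectation. After $r$ samples, the expectation of $c-1$ is at most $(3/4)^rn$. This is at most $1/2$ for some $r=O(\log n)$, and Markov's inequality concludes.

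\medskip\noindent\textbf{(b)} Under a hitting distribution for $\X_k^+$, each pair has an element $e_i$ that is sampled with probability at least $1/4$. The $k$ remaining elements form a solution, which is met with probability at least $1/2$. Except with probability $k(3/4)^r+2^{-r}$, the union of $r$ samples contains every $e_i$ and at least one remaining element. It then meets every pair and contains a whole pair, so it is blocking. Thus $r=O(\log k)$ suffices.

\medskip\noindent\textbf{(c)} A set is blocking for $\X_k$ exactly when it contains a whole pair. The law of a uniformly random singleton is hitting, and $r$ samples from it contain a whole pair with probability at most $\binom r2/(2k)$. Hence $h(\X_k)>\sqrt k$.

For the upper bound, let $r=200\lceil\sqrt k\rceil$. Suppose that $\nu$ is hitting and that the union of $2r$ samples is blocking with probability less than $1/2$. For $A\subseteq\U$, let $\bar A$ be the set of partners of the elements of $A$, and put $c(A)=\Prb_{S\sim\nu}[S\cap\bar A\ne\emptyset]$. The function $c$ is monotone and subadditive. If $A$ is the union of the first $r$ samples, then
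$$
\frac12<\E\big[(1-c(A))^r\big]\le\Prb[c(A)\le2/r]+e^{-2}.
$$
So $\Prb[c(A)\le2/r]\ge1/3$. Call a set $S$ \emph{heavy} if $c(S)>2/r$. With probability at least $1/3$, none of $r$ samples is heavy. A single sample is therefore heavy with probability at most $2/r$. Let $\nu'$ be obtained from $\nu$ by replacing heavy sets with $\emptyset$.

Take $r$ samples from $\nu'$ and cut them into consecutive segments. A segment is closed as soon as $c$ exceeds $2/r$ on its union. On the union of any segment, $c$ is at most $4/r$. Given the past, a new segment gets closed with probability at most $2/3$. So there are at most $3$ segments in expectation, and the expected value of $c$ on the whole union is at most $12/r$. By subadditivity, the union $B$ of $m=r^2/100\ge400k$ samples from $\nu'$ satisfies $\E\,c(B)\le0.12$.

Build a solution $x$ by choosing an element of $\bar B$ in each pair that $B$ meets, and any element in each other pair. If a fresh sample $S\sim\nu$ meets $x$, then one of three events occurs: $S$ meets $\bar B$; $S$ is heavy; or $S$ is not heavy and meets a pair that $B$ misses. Among $m+1$ samples from $\nu'$, at most $k$ meet a pair that all the others miss. By symmetry, the third event has probability at most $k/(m+1)$. Averaging over $B$, we find that $S$ meets $x$ with probability at most
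$$
0.12+\frac2r+\frac k{m+1}<\frac12 .
$$
This contradicts the assumption that $\nu$ is hitting. Hence $h(\X_k)\le2r$. \qed

\end{document}
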